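\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\reals}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\normal}{\mathsf N}
\newcommand{\sT}{\mathsf T}
\newcommand{\scale}{\mathsf d}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Tr}{Tr}

\title{Hypothesis Testing with the Debiased Lasso\\
under Standard Gaussian Designs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

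\begin{document}
\maketitle

\begin{abstract}
Consider linear regression with a standard Gaussian design and a number of
observations proportional to the number of parameters. Javanmard and Montanari
showed that a test based on the debiased Lasso has asymptotically exact level
and nearly minimax power. Their proof rests on the analysis of the Lasso by
approximate message passing.

We give a short direct proof. It yields the same constant, applies to every
single coordinate, and includes the almost sure statements on the fraction of
rejections. The main step freezes one coefficient and applies Stein's identity
twice to the resulting residual, once in the noise and once in the
corresponding column of the design. The two divergences are equal, so neither
has to be computed. The proof needs no iterative algorithm, no fixed-point
equations, no strong convexity and no stability estimate for the Lasso support.
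\end{abstract}

\section{Introduction}

In the standard Gaussian design model one observes $X\in\reals^{n\times p}$ and
\begin{equation}\label{eq:model}
y=X\theta_0+\sigma w\,,
\end{equation}
where the entries of $X$ and of $w\in\reals^n$ are independent $\normal(0,1)$
variables. The vector $\theta_0\in\reals^p$ is deterministic and unknown, with
support $S_0$. For each $j$ the task is to test $H_{0,j}:\theta_{0,j}=0$ at a
prescribed level $\alpha\in(0,1)$.

A coefficient much smaller than $\sigma/\sqrt n$ cannot be detected even when
all the others are known. Javanmard and Montanari \cite{JM14} asked whether this
scale can be attained when $n$, $p$ and $|S_0|$ are of the same order. Their
main result \cite[Theorems 3.2 and 3.3]{JM14} is that it can, by a test built
from the Lasso estimator
\begin{equation}\label{eq:lasso}
\htheta=\arg\min_{\theta\in\reals^p}
\Big\{\frac1{2n}\|y-X\theta\|^2+\lambda\|\theta\|_1\Big\}\,.
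\end{equation}
They deduce this from two substantial results: the limit law of the Lasso
\cite{BM12}, which in turn relies on state evolution for message passing
\cite{BM11}, and a minimax analysis of the associated fixed-point equations
\cite{DMM09,DMM11}. We prove their theorem without either. The paper is
arranged as follows.
\begin{description}
\item[Section \ref{sec:std}: The test and its guarantees.]
We state the theorem of \cite{JM14} and the two results from which we derive it,
a Gaussian approximation for each coordinate and a bound on its variance.
\item[Section \ref{sec:discussion}: Discussion.]
We compare the argument with the other known approaches.
\item[Section \ref{sec:proofs}: Proofs.]
Apart from textbook facts, the only result we quote is Gordon's classical
one-sided comparison inequality. It is used once, to obtain the constant in the
power bound, and plays no part in the Gaussian approximation.
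\end{description}

\subsection{Further related work}

Debiased estimators were also developed, for sparser regimes, in
\cite{ZZ14,vdG14}. In the proportional regime, later proofs of their normality
use the convex Gaussian min-max theorem \cite{MM21,CMW23} or second-order Stein
formulas \cite{BZ21,BZ23}.

The work of Bellec and Zhang is the closest to ours. The idea that Stein's
identity \cite{Ste81} holds approximately without taking expectations, and its
use in the noise to control $\|\htheta\|_0$, are taken from \cite{BZ21}. Its use
in a column of the design, for debiasing, is from \cite{BZ21,BZ23}. Leaving out
one column is a standard device \cite{EK13,JM18,CMW23}, and Liu \cite{Liu24}
proved that the leave-one-out and debiased statistics agree for most
coordinates. Our Lemma \ref{lem:stein} is a direct consequence of the Gaussian
change of variables formula, as in \cite{Ram74}. The constant $\tau_*$ below and
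the minimax tuning of $\lambda$ go back to \cite{DMM11}. Combining Gordon's
inequality with the distance to a scaled subdifferential follows
\cite{Sto13,OTH13}. What we believe to be new is the cancellation of the two
divergences, and the block argument that closes the resulting estimate (Steps
2--4 of Section \ref{sec:proofgauss}).

\subsection{Notations}

The columns of $X$ are $x_1,\dots,x_p$. For $J\subseteq[p]=\{1,\dots,p\}$, we
write $X_J$ and $v_J$ for the restrictions to $J$. The Euclidean norm is
$\|\cdot\|$, and $\med|v|$ is the $\lceil n/2\rceil$-th largest of
$|v_1|,\dots,|v_n|$. The variable $Z$ is standard normal, with density $\phi$
and distribution function $\Phi$.

An event holds \emph{with high probability} (w.h.p.) if it fails with
probability at most $e^{-c(\log n)^2}$ for all large $n$. We write $A=\tO(B)$ if
$|A|\le(\log n)^CB$ w.h.p. The constants $c,C>0$ may change from line to line.
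They never depend on $n$ or on a running index such as a coordinate, a block or
a grid point. By the union bound, polynomially many such statements therefore
hold simultaneously. We freely use Hoeffding's inequality, Gaussian
concentration for Lipschitz functions, and the standard bounds
\[
\|X\|_{\rm op}\le C\sqrt n\ \text{ w.h.p.},\qquad
\|w\|=\sqrt n+\tO(1),\qquad
\ip{x_j}{v}=\tO(\|v\|)\ \text{ for $v$ independent of $x_j$}.
\]

\section{Hypothesis testing for standard Gaussian designs}\label{sec:std}

\subsection{Hypothesis testing procedure}

The \textsc{SDL-test} of \cite{JM14} computes the Lasso \eqref{eq:lasso} and
then
\begin{equation}\label{eq:test}
\scale=\Big(1-\frac{\|\htheta\|_0}{n}\Big)^{-1},\qquad
\htheta^u=\htheta+\frac{\scale}{n}X^\sT(y-X\htheta),\qquad
\tau=\frac{\scale}{\sqrt n}\,\frac{\med|y-X\htheta|}{\Phi^{-1}(3/4)}\,.
\end{equation}
It rejects $H_{0,j}$ when $T_j=1$, where
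\[
T_j=\ind\big(|\htheta^u_j|\ge q\tau\big),\qquad q=\Phi^{-1}(1-\alpha/2)\,.
\]
If $\|\htheta\|_0=n$, an event that turns out to be negligible, we set $T_j=0$.

\subsection{Asymptotic analysis}

Throughout, $\lambda>0$ is fixed, and $n,\sigma,\theta_0$ depend on
$p\to\infty$ in such a way that
\begin{equation}\label{eq:assume}
n/p\to\delta\in(0,\infty),\qquad
\sigma^2/n\to\sigma_0^2\in(0,\infty),\qquad
\|\theta_0\|_1=O(p)\,.
\end{equation}
This covers the converging sequences of \cite[Definition 3.1]{JM14}, for which
$\|\theta_0\|^2=O(p)$. We do not need the empirical distribution of $\theta_0$
to converge.

The power of the two-sided $z$-test is $G(\alpha,u)=\prob(|u+Z|\ge q)$. It is
continuous and increasing in $u\ge0$, with $G(\alpha,0)=\alpha$. For
$\eps\in(0,1)$, define $\kappa>0$ and $M(\eps)$ by
\begin{equation}\label{eq:M}
\eps=\frac{B}{\kappa+B},\qquad M(\eps)=\frac{2\phi(\kappa)}{\kappa+B},
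\qquad\text{where } B=2\big(\phi(\kappa)-\kappa\Phi(-\kappa)\big)\,.
\end{equation}
Set $\tau_*=(1-M(\eps)/\delta)^{-1/2}$ if $\delta>M(\eps)$, and $\tau_*=\infty$
otherwise.

\begin{thm}[{\cite[Theorems 3.2 and 3.3]{JM14}}]\label{thm:main}
Assume \eqref{eq:assume}.
\begin{itemize}
\item[(a)] For every $\lambda>0$,
\[
\max_{j\notin S_0}\big|\prob(T_j=1)-\alpha\big|\to0\,.
\]
If $\liminf|S_0^c|/p>0$, then also $|S_0^c|^{-1}\sum_{j\notin S_0}T_j\to\alpha$
almost surely.
\item[(b)] Suppose that $|S_0|\le\eps p$ and that
$|\theta_{0,j}|\ge\mu_0\sigma/\sqrt n$ for $j\in S_0$. Take
$\lambda=\kappa\sigma_0/\tau_*$ if $\delta>M(\eps)$, and any $\lambda>0$
otherwise. Then
\[
\liminf_{p\to\infty}\ \min_{j\in S_0}\prob(T_j=1)\ge
G\Big(\alpha,\frac{\mu_0}{\tau_*}\Big)\,.
\]
If $\liminf|S_0|/p>0$, then also
$\liminf|S_0|^{-1}\sum_{j\in S_0}T_j\ge G(\alpha,\mu_0/\tau_*)$ almost surely.
\end{itemize}
\end{thm}

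We write $\liminf$ where \cite{JM14} writes $\lim$, because the power at a given
coordinate need not converge. The tuning in \cite[Appendix B]{JM14} depends on
$\sigma_0,\eps,\delta$ and on the limit law of the coefficients. The one above
depends only on $\sigma_0,\eps,\delta$.

\subsection{Gaussian limit}

Theorem \ref{thm:main} follows from the next two results. Let
$\ell=\lceil(\log n)^2\rceil$, and fix a partition of $[p]$ into \emph{blocks}
$J$ with $\ell\le|J|\le2\ell$.

\begin{thm}\label{thm:gauss}
Assume \eqref{eq:assume} and let $\lambda>0$. Then $\|\htheta\|_0<n$ w.h.p. For
each block $J$ there are a random variable $\tau_J>0$ and i.i.d.\
$\normal(0,1)$ variables $(Z_j)_{j\in J}$, independent of $\tau_J$, such that
\[
\frac{\htheta^u_j-\theta_{0,j}}{\tau_J}=Z_j+\tO(n^{-1/2})\quad(j\in J),
\qquad\qquad \frac{\tau}{\tau_J}=1+\tO(n^{-1/2})\,.
\]
\end{thm}

\begin{propo}\label{prop:tau}
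Assume \eqref{eq:assume}, $|S_0|\le\eps p$, $\delta>M(\eps)$ and
$\lambda=\kappa\sigma_0/\tau_*$. For every fixed $\eta>0$, w.h.p.\
$\tau\le(1+\eta)\,\tau_*\sigma/\sqrt n$.
\end{propo}

\subsection{Proof outline}

Measure everything in units of $\sigma$, and let $h$ and $r$ be the error and
the residual of the Lasso. Freeze the $j$-th error at a deterministic value $t$
and optimize over the other coordinates. The residual is then $R(w-tx_j)$, where
$R$ is a $1$-Lipschitz map that depends on neither $w$ nor $x_j$. Stein's
identity in $x_j$ and in $w$ gives
\[
\frac1t\,\ip{x_j}{R(w)-R(w-tx_j)}\ \approx\ (\dv R)(w-tx_j)\ \approx\
\ip{w}{R(w-tx_j)}\,.
\]
The middle term is $n$ minus the size of a support, and it jumps as $t$ varies.
We discard it. The outer terms vary continuously, which lets us substitute the
random value $t=h_j$. The right side becomes $\ip wr$, and this is close to
$n-\|\htheta\|_0$ by Stein's identity once more. Hence
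\[
(n-\|\htheta\|_0)\,h_j+\ip{x_j}{r}\ \approx\ \ip{x_j}{R(w)}\,.
\]
The left side is a multiple of $\htheta^u_j-\theta_{0,j}$, which explains the
factor $\scale$. The right side is exactly Gaussian given $w$ and the other
columns.

\section{Discussion}\label{sec:discussion}

For $p>n$ the Lasso cost is neither smooth nor strongly convex, and the test
involves the discontinuous quantity $\|\htheta\|_0$. The known approaches deal
with these obstacles as follows.
\begin{description}
\item[Message passing \cite{JM14,BM11,BM12}.]
One proves state evolution for an iterative algorithm, shows that its iterates
approach the Lasso, and analyzes the fixed point of the recursion.
\item[Min-max comparison \cite{MM21,CMW23}.]
One solves a system of fixed-point equations and proves that the minimizer of an
auxiliary problem is stable. The estimator, the residual, the subgradient and
the support size are then controlled in turn. The conclusions on $\htheta^u$
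concern averages over coordinates.
\item[Second-order Stein formulas \cite{BZ23}.]
One differentiates the full Lasso residual in $x_j$. The Jacobian has a rank-one
term involving the inverse Gram matrix of the selected columns, and this term
must be shown to be negligible. For $p>n$ the result requires additional
conditions.
\item[Leave-one-out analysis \cite{Liu24}.]
One bounds the number of signs that change when a column is replaced, using
anti-concentration. This covers all but a vanishing fraction of the coordinates.
\end{description}
None of these steps appears below. Freezing the coefficient removes the rank-one
term, and eliminating the divergence removes the need to compare supports. Since
every coordinate is treated directly, we also avoid the appeal to
exchangeability in \cite{JM14}, which relates only coefficients of equal
magnitude.

Those works prove more in other directions. They identify the limit of $\tau$,
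or treat correlated designs, other penalties or non-Gaussian designs. Theorem
\ref{thm:main} needs none of this, and we do not address these questions, nor
the results on correlated designs in \cite[Section 4]{JM14}.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Put $\beta=\theta_0/\sigma$ and $\Lambda=n\lambda/\sigma$. By
\eqref{eq:assume}, $\|\beta\|_1\le C\sqrt n$ and
$c\sqrt n\le\Lambda\le C\sqrt n$. The rescaled error
$h=(\htheta-\theta_0)/\sigma$ minimizes $L_w$, where
\[
L_z(v)=\tfrac12\|z-Xv\|^2+\Lambda\|\beta+v\|_1\,.
\]
Write
\[
r=w-Xh,\qquad \rho=\|r\|,\qquad m=n-\|\htheta\|_0\,.
\]
The optimality condition is $X^\sT r\in\Lambda\,\partial\|\beta+h\|_1$. In
particular $|\ip{x_j}r|\le\Lambda$ for all $j$, with equality when
$\htheta_j\ne0$. For $m>0$, the definitions \eqref{eq:test} read
\begin{equation}\label{eq:rescaled}
\htheta^u_j-\theta_{0,j}=\frac{\sigma}{m}\big(mh_j+\ip{x_j}r\big),\qquad
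\tau=\frac{\sigma\rho}{m}\cdot\frac{\sqrt n\,\med|r/\rho|}{\Phi^{-1}(3/4)}\,.
\end{equation}
For $J\subseteq[p]$ and $z\in\reals^n$, let $R_J(z)=z-Xv$, where $v$ minimizes
$L_z$ subject to $v_J=0$. The following facts are standard
\cite{ZHT07,TT12,Tib13}; Appendix \ref{app:lasso} recalls the proof.

\begin{lemma}\label{lem:lasso}
(a) The map $R_J$ is well defined, is $1$-Lipschitz, and depends on $X$ only
through $X_{J^c}$. Moreover $r=R_J(w-X_Jh_J)$, and $R_J(w)\ne0$ almost surely.

(b) Almost surely the Lasso solution is unique and
$(\dv R_\emptyset)(w)=m\ge0$.
\end{lemma}

We use Stein's identity in the following form.

\begin{lemma}\label{lem:stein}
Let $f:\reals^n\to\reals^n$ be $1$-Lipschitz and $z\sim\normal(0,I_n)$. Then,
with absolute constants,
\[
\ip z{f(z)}=\dv f(z)+\tO\big(\sqrt n+\|f(z)\|^2/\sqrt n\big)\,.
\]
\end{lemma}

\begin{proof}
Let $n\ge4$ and $s=\pm n^{-1/2}$. The map $z\mapsto z+sf(z)$ is a bi-Lipschitz
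bijection of $\reals^n$. Changing variables in the Gaussian integral gives
\[
\E\Big[e^{-s\ip z{f(z)}-\|f(z)\|^2/(2n)}\,\det\big(I+sDf(z)\big)\Big]=1\,.
\]
Since $|\Tr (Df)^k|\le n$ for all $k$, the series of the logarithm gives
$\log\det(I+sDf)\ge s\dv f-ns^2=s\dv f-1$. Hence
\[
\E\exp\Big\{\pm\frac{\dv f(z)-\ip z{f(z)}}{\sqrt n}
-\frac{\|f(z)\|^2}{2n}\Big\}\le e\,.
\]
By Markov's inequality, each of the two exponents exceeds $(\log n)^2$ with
probability at most $e^{1-(\log n)^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}\label{sec:proofgauss}

All bounds on random quantities in this subsection hold w.h.p.

\paragraph{Step 1: crude bounds.}
From $L_w(h)\le L_w(0)\le Cn$ we get
\begin{equation}\label{eq:crude}
\rho\le C\sqrt n,\qquad \|h\|_1\le C\sqrt n\,.
\end{equation}
Apply Lemma \ref{lem:stein} to $R_\emptyset$, conditionally on $X$. By Lemma
\ref{lem:lasso}(b),
\begin{equation}\label{eq:m}
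\ip wr=m+\tO(\sqrt n)\,.
\end{equation}
The optimality condition gives $(n-m)\Lambda^2\le\|X^\sT r\|^2\le Cn\rho^2$.
Therefore $n=(n-m)+m\le C\rho^2+2\sqrt n\,\rho+\tO(\sqrt n)$, and so
\begin{equation}\label{eq:rho}
\rho\ge c\sqrt n\,.
\end{equation}

\paragraph{Step 2: two equal divergences.}
Fix $j$, and write $R=R_{\{j\}}$ and $r_t=R(w-tx_j)$, so that $r_{h_j}=r$. For a
deterministic $t\neq0$, apply Lemma \ref{lem:stein} twice:
\begin{itemize}
\item to $z\mapsto R(z-tx_j)$ at $z=w$, conditionally on $X$;
\item to $z\mapsto\big(R(w)-R(w-tz)\big)/t$ at $z=x_j$, conditionally on $w$ and
the other columns.
\end{itemize}
Both maps are $1$-Lipschitz, and both have divergence $(\dv R)(w-tx_j)$ at the
point in question. The value of the second has norm at most
$\|x_j\|\le C\sqrt n$. Subtracting the two estimates,
\begin{equation}\label{eq:twice}
\frac1t\,\ip{x_j}{r_0-r_t}=\ip w{r_t}+\tO\big(\sqrt n+\|r_t\|^2/\sqrt n\big)\,.
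\end{equation}
This holds simultaneously for all $t\in n^{-1}\mathbb Z$ with $0<|t|\le n$. By
\eqref{eq:crude}, one of these $t$ satisfies $|t-h_j|\le1/n$, and then
$\|r_t-r\|\le C/\sqrt n$. For this $t$, the right side of \eqref{eq:twice} is
$m+\tO(\sqrt n)$, by \eqref{eq:crude} and \eqref{eq:m}. Multiply by $t$, and use
$|tm-h_jm|\le1$ and $|\ip{x_j}{r_t-r}|\le C$. The result is
\begin{equation}\label{eq:loo}
mh_j+\ip{x_j}r=\ip{x_j}{R_{\{j\}}(w)}+\tO\big(1+\sqrt n\,|h_j|\big)\,.
\end{equation}

\paragraph{Step 3: blocks.}
For a block $J$ and $j\in J$, define
\[
u_J=\frac{R_J(w)}{\|R_J(w)\|},\qquad Z_j=\ip{x_j}{u_J},\qquad
\tau_J=\frac{\sigma}{\max\{1,\ip w{u_J}\}}\,.
\]
Given $(w,X_{J^c})$, the quantities $u_J$ and $\tau_J$ are fixed and
$(Z_j)_{j\in J}$ are i.i.d.\ $\normal(0,1)$. This is the required independence.

By Lemma \ref{lem:lasso}(a), both $R_{\{j\}}(w)$ and $R_J(w)$ lie within
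distance $C\sqrt n\,\|h_J\|_1$ of $r$. Their difference is independent of $x_j$,
so
\[
\ip{x_j}{R_{\{j\}}(w)}=\|R_J(w)\|\,Z_j+\tO\big(\sqrt n\,\|h_J\|_1\big)
=\rho Z_j+\tO\big(\sqrt n\,\|h_J\|_1\big)\,.
\]
Thus \eqref{eq:loo} becomes, for all blocks $J$ and all $j\in J$,
\begin{equation}\label{eq:key}
mh_j+\ip{x_j}r=\rho Z_j+\tO\big(1+\sqrt n\,\|h_J\|_1\big)\,.
\end{equation}

\paragraph{Step 4: every coordinate of $h$ is small.}
We first use \eqref{eq:key} at one well-chosen coordinate to bound $m$ from
below. By \eqref{eq:rho}, $\Lambda\le K\rho$ for a constant $K$. Every block
contains an index with $Z_j\ge K+2$, since this fails for a given block with
probability at most $\Phi(K+2)^\ell$. By \eqref{eq:crude} and averaging, some
block has $\|h_J\|_1\le2\ell\|h\|_1/p=\tO(n^{-1/2})$. For such an index in such
a block, \eqref{eq:key} gives
\[
mh_j\ge(K+2)\rho-\Lambda-\tO(1)\ge\rho\ge c\sqrt n\,.
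\]
Since $h_j=\tO(n^{-1/2})$ for this index, we obtain $m>0$ and $1/m=\tO(1/n)$.

Now divide \eqref{eq:key} by $m$ and take the maximum over all $j$. As
$|\ip{x_j}r|\le\Lambda$, $Z_j=\tO(1)$ and $\|h_J\|_1\le2\ell\|h\|_\infty$, we
find $\|h\|_\infty=\tO\big(n^{-1/2}(1+\|h\|_\infty)\big)$. Hence
$\|h\|_\infty=\tO(n^{-1/2})$. The error in \eqref{eq:key} is therefore $\tO(1)$,
and \eqref{eq:rescaled} and \eqref{eq:rho} give
\begin{equation}\label{eq:normal}
\htheta^u_j-\theta_{0,j}=\frac{\sigma\rho}{m}\big(Z_j+\tO(n^{-1/2})\big)\,.
\end{equation}

\paragraph{Step 5: the scale.}
It remains to show that
\begin{equation}\label{eq:scale}
\tau_J=\frac{\sigma\rho}{m}\big(1+\tO(n^{-1/2})\big),\qquad
\tau=\frac{\sigma\rho}{m}\big(1+\tO(n^{-1/2})\big)\,.
\end{equation}
We have $\|u_J-r/\rho\|\le2\|R_J(w)-r\|/\rho=\tO(n^{-1/2})$. With \eqref{eq:m},
this gives $\ip w{u_J}=m/\rho+\tO(1)$. The first claim follows because
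$\rho/m=\tO(n^{-1/2})$.

For an orthogonal matrix $O$, replacing $(X,w)$ by $(OX,Ow)$ preserves their
joint law and turns $r$ into $Or$. So $r/\rho$ is uniform on the sphere, and has
the law of $w/\|w\|$. Hoeffding's inequality, applied to the number of $|w_i|$
above $\Phi^{-1}(3/4)\pm n^{-1/2}\log n$, gives
$\med|w|=\Phi^{-1}(3/4)+\tO(n^{-1/2})$. The second claim now follows from
\eqref{eq:rescaled} and $\|w\|=\sqrt n+\tO(1)$. \qed

\subsection{Proof of Proposition \ref{prop:tau}}

We use Gordon's inequality \cite[Lemma 3.1]{Gor88} in the following form, which
is \cite[Theorem II.1(i)]{TOH14} for two unit spheres. Let
$A\in\reals^{n\times N}$, $g\in\reals^n$ and $\zeta\in\reals^N$ have independent
$\normal(0,1)$ entries, and let $\psi:\reals^N\to\reals$ be continuous. Then,
for all $t\in\reals$,
\begin{equation}\label{eq:gordon}
\prob\Big(\min_{\|a\|=1}\{\|Aa\|+\psi(a)\}<t\Big)\le
2\,\prob\Big(\|g\|+\min_{\|a\|=1}\{\psi(a)-\ip\zeta a\}\le t\Big)\,.
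\end{equation}

Put $b=\Lambda/\kappa=(1+o(1))\sqrt n/\tau_*$, so that $pM(\eps)+b^2=n+o(n)$.
Fix $\gamma\in(0,1)$ and take
\[
A=[-X,\ w],\qquad
\mathcal C=\big(\kappa\,\partial\|\beta\|_1\big)\times\{-\gamma b\}
\subset\reals^{p+1},\qquad
\psi(a)=\max_{v\in\mathcal C}\ip va\,.
\]
For unit vectors $a$ we have $\psi(a)-\ip\zeta a\ge-\dist(\zeta,\mathcal C)$.
Since $\E(|Z|-\kappa)_+^2=2\Phi(-\kappa)-\kappa B$, the definition \eqref{eq:M}
gives $M(\eps)=\eps(1+\kappa^2)+(1-\eps)\E(|Z|-\kappa)_+^2$. Hence, for large
$n$,
\begin{align*}
\E\dist(\zeta,\mathcal C)^2
&=|S_0|(1+\kappa^2)+(p-|S_0|)\,\E(|Z|-\kappa)_+^2+1+\gamma^2b^2\\
&\le pM(\eps)+1+\gamma^2b^2\ \le\ (1-c)n\,.
\end{align*}
By Gaussian concentration, $\|g\|-\dist(\zeta,\mathcal C)>c\sqrt n$ w.h.p. By
\eqref{eq:gordon} and homogeneity, w.h.p.\
$\|Aa\|+\psi(a)\ge c\sqrt n\,\|a\|$ for all $a$. Taking $a=(h,1)$, for which
$Aa=r$, we get
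\[
\psi(h,1)\ge c\sqrt n\,\|h\|-\rho\,.
\]
On the other hand, the optimality condition and the monotonicity of the
subdifferential give $\Lambda\ip sh\le\ip{X^\sT r}h=\ip wr-\rho^2$ for every
$s\in\partial\|\beta\|_1$. That is, $b\,\psi(h,1)\le\ip wr-\rho^2-\gamma b^2$.
Combining the two bounds, w.h.p.
\begin{equation}\label{eq:wr}
\ip wr\ \ge\ \rho^2+\gamma b^2-b\rho+cb\sqrt n\,\|h\|
\ \ge\ (2\sqrt\gamma-1)\,b\rho\,.
\end{equation}
By \eqref{eq:m} and \eqref{eq:rho}, $m/\rho\ge(2\sqrt\gamma-1)b-\tO(1)$. The
claim follows from \eqref{eq:scale} on taking $\gamma$ close enough to $1$. \qed

\begin{remark}
The assumption $\|\theta_0\|_1=O(p)$ is used only to obtain \eqref{eq:crude}.
Inequality \eqref{eq:wr} does not depend on it, and gives
$\rho^2+cb\sqrt n\,\|h\|\le(\|w\|+b)\rho$. This implies $\rho\le C\sqrt n$ and
$\|h\|\le C$, hence \eqref{eq:crude}. So for $\delta>M(\eps)$ and the tuned
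$\lambda$, Theorem \ref{thm:main} holds for all sequences of $\eps p$-sparse
vectors, however large their entries.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\eta\in(0,q)$. For $j$ in the block $J$, let
\[
G_j=G\big(\alpha,|\theta_{0,j}|/\tau_J\big),\qquad
T_j^\pm=\ind\big(|\theta_{0,j}/\tau_J+Z_j|\ge q\mp\eta\big)\,.
\]
By Theorem \ref{thm:gauss}, w.h.p.\ $T_j^-\le T_j\le T_j^+$ for all $j$. Given
$\tau_J$, the variables $(T_j^+)_{j\in J}$ are independent, with means within
$\eta$ of $G_j$, and the same holds for $(T_j^-)_{j\in J}$. Therefore
\begin{equation}\label{eq:single}
\max_{j\in[p]}\big|\prob(T_j=1)-\E G_j\big|\le\eta+o(1)\,.
\end{equation}
Let $I$ be $S_0$ or $S_0^c$. By Hoeffding's inequality, for each sign,
$|\sum_{j\in I\cap J}(T^\pm_j-G_j)|\le2\eta|J|$ except with probability
$2e^{-2\eta^2\ell}$. Summing over the blocks,
\begin{equation}\label{eq:average}
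\Big|\sum_{j\in I}(T_j-G_j)\Big|\le2\eta p\qquad\text{w.h.p.}
\end{equation}

For $j\notin S_0$ we have $G_j=\alpha$. For $j\in S_0$, under the assumptions of
(b), w.h.p.
\[
G_j\ge G\Big(\alpha,\frac{\mu_0}{(1+2\eta)\tau_*}\Big)\,.
\]
Indeed, if $\tau_*=\infty$ this says $G_j\ge\alpha$. Otherwise it follows from
Proposition \ref{prop:tau} and $\tau/\tau_J=1+\tO(n^{-1/2})$.

Inserting these values in \eqref{eq:single} and letting $\eta\to0$ proves the
statements on single coordinates. The failure probabilities $e^{-c(\log n)^2}$
are summable in $p$. So \eqref{eq:average} and the Borel--Cantelli lemma, along
a sequence $\eta\to0$, give the almost sure statements. \qed

\appendix
\section{Proof of Lemma \ref{lem:lasso}}\label{app:lasso}

(a) Let $v,v'$ be constrained minimizers for $z,z'$, with residuals $u,u'$.
Monotonicity of the subdifferential gives $\ip{u-u'}{X(v-v')}\ge0$, that is,
$\|u-u'\|^2\le\ip{u-u'}{z-z'}$. So $R_J$ is well defined and $1$-Lipschitz, and
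it clearly does not involve $X_J$. The identity for $r$ says that $h_{J^c}$ is
optimal given $h_J$. If $R_J(w)=0$, the optimality condition forces
$v_{J^c}=-\beta_{J^c}$. Then $w=-X_{J^c}\beta_{J^c}$, which has probability
zero.

(b) Let $\bar y=X\beta+w$. Choose a solution $\widehat\beta=\beta+h$ with
minimal support $S$, and let $s$ be its vector of signs on $S$. The columns of
$X_S$ are linearly independent: otherwise one could move along a null vector of
$X_S$, at constant cost, until a coordinate vanished. With $P_S^\perp$ the
projector orthogonal to these columns, the optimality condition gives
\[
\widehat\beta_S=(X_S^\sT X_S)^{-1}(X_S^\sT\bar y-\Lambda s),\qquad
r=P_S^\perp\bar y+\Lambda X_S(X_S^\sT X_S)^{-1}s\,.
\]
For each of the finitely many pairs $(S,s)$, the last expression depends only on
$(\bar y,X_S)$, and $(\bar y,X)$ has a density. So almost surely
$|\ip{x_j}r|<\Lambda$ for all $j\notin S$. Every solution then vanishes off $S$,
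which gives uniqueness. The same formulas also satisfy the optimality condition
for all nearby $\bar y$. Thus $DR_\emptyset(w)=P_S^\perp$, whose trace is
$n-|S|=m$. \qed

\end{document}
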